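# Cluster sets of the multi-step hybrid viscosity method and Gaussian width

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-step hybrid viscosity method of Latif, Ceng and Ansari mixes a contraction and a nonexpansive mapping with weights that stay away from 0 and 1 and need not converge. The method is known to converge when an associated system of two variational inequalities has a solution. We ask how large its set of cluster points can be when the system is inconsistent. Under their conditions on the mappings and parameters, and with a nonempty constraint set, we prove that the iterates are relatively compact in norm and that the cluster set is a continuum of finite Gaussian width. Conversely, every set of finite Gaussian width is isometric to a subset of such a cluster set, for suitable data in $\ell^2$. It follows that the metric entropy of a cluster set at scale $r$ is $O(r^{-2})$. This order is attained by Halpern's iteration for a metric projection, with an anchor that moves on a line segment.

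**MSC:** 47H09; 47J25; 49J40; 60G15

**Keywords:** hybrid viscosity method; inconsistent systems of variational inequalities; cluster points; Gaussian width; metric entropy

## 1 Introduction and formulations

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_D$ and $N_D$ for the metric projection and the normal cone of a closed convex set $D$. The sets of weak and strong cluster points of a sequence $\{x_n\}$ are denoted by $\omega_w(x_n)$ and $\omega_s(x_n)$.

Halpern's iteration [2], the viscosity method [3] and the hybrid steepest-descent method (see [4]) select a fixed point of a nonexpansive mapping that solves a variational inequality. Mainge and Moudafi [5] and Ceng *et al.* [6] treated hierarchical problems by perturbing the iteration with two mappings instead of one. Latif *et al.* [1] combined this idea with the multi-step scheme of Marino *et al.* [7], for the following data.

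- $F:C\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, and $f:C\to H$ is a $\rho$-contraction.
- $S,T,S_1,\dots,S_N:C\to C$ are nonexpansive.
- $\Theta,h$ are bifunctions satisfying the hypotheses of [1, Lemma 1.1]. Their resolvents $T_r$ are then firmly nonexpansive, and $\operatorname{Fix}(T_r)$ is the solution set $EP(\Theta,h)$ of the equilibrium problem.
- $0<\mu<2\eta/\kappa^2$ and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- $\Omega:=\operatorname{Fix}(T)\cap\bigcap_i\operatorname{Fix}(S_i)\cap EP(\Theta,h)$ is nonempty.

**Problem 1.1** ([1]) Find $x^*\in\Omega$ such that, for all $x\in\Omega$,
$$\langle(\mu F-\gamma f)x^*,x-x^*\rangle\ge0\quad\text{and}\quad\langle(\mu F-\gamma S)x^*,x-x^*\rangle\ge0.\tag{1.1}$$

**Algorithm 1.1** ([1]) Starting from $x_1\in C$, put
$$\begin{cases}y_{n,0}=T_{r_n}x_n,\\ y_{n,i}=\beta_{n,i}S_iy_{n,0}+(1-\beta_{n,i})y_{n,i-1},\quad i=1,\dots,N,\\ x_{n+1}=P_C\big[\lambda_n\gamma(\alpha_nf(x_n)+(1-\alpha_n)Sx_n)+(I-\lambda_n\mu F)Ty_{n,N}\big].\end{cases}\tag{1.2}$$

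We call the parameters *admissible* if they meet the requirements of [1, Theorem 3.1]. That is, $\lambda_n,\alpha_n,\beta_{n,i}\in(0,1)$, $\beta_{n,i}\to\beta_i\in(0,1)$, $\liminf r_n>0$, and:

- (C1) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;
- (C2) $\lambda_n\to0$ and $\sum\lambda_n=\infty$;
- (C3)–(C6) each of the sequences $\{\alpha_n\lambda_n\}$, $\{\lambda_n\}$, $\{\beta_{n,i}\}$, $\{r_n\}$ has increments that are absolutely summable or $o(\lambda_n)$.

For such parameters, $\{x_n\}$ converges strongly whenever Problem 1.1 has a solution [1, Theorem 3.1]. A second convergence theorem [1, Theorem 3.2] assumes an error bound and, in addition, that every weak cluster point solves the second inequality in (1.1). The first inequality alone already has a unique solution, so Problem 1.1 is overdetermined. Moreover, the weights may oscillate: for $\lambda_n=1/(n+1)$, condition (C3) holds as soon as $\alpha_{n+1}-\alpha_n\to0$. For a related scheme in $\mathbb R^d$, Shafiei *et al.* [8] identified the limit when the ratio of the two weights converges. We know of no description of the oscillating, inconsistent case.

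Cluster sets of nonconvergent methods have mainly been studied in finite dimension. There, a bounded sequence with vanishing steps has a compact connected cluster set (Ostrowski [9]). Bauschke and Noll [10] obtained a circle from nonconvex alternating projections. Cominetti *et al.* [11] showed that under-relaxed projection cycles for an inconsistent convex system can accumulate on a segment. In infinite dimension, it is not evident that (1.2) has any strong cluster point. This leads to the following question.

**Problem 1.2** Which subsets of a Hilbert space are isometric to a subset of $\omega_s(x_n)$, for some data and some admissible parameters in Algorithm 1.1?

Since the oscillating weight is a single scalar, one might expect only subsets of curves. The answer is a class of sets from probability theory. The *Gaussian width* of a nonempty subset $K$ of a Hilbert space is
$$\mathcal W(K)=\sup_{K'\subset K\text{ finite}}\ \mathbb E\max_{x\in K'}\langle G,x\rangle,$$
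where $G$ is a standard Gaussian vector in the span of $K'$. The sets of finite width are Dudley's GB-sets [12].

We prove that *the solutions of Problem 1.2 are exactly the sets of finite Gaussian width*. Theorem 3.1 gives compactness of the iterates and a dimension-free bound on the width of their cluster set. Theorem 3.2 realizes every set of finite width and shows that, in its setting, the bound is optimal up to an absolute factor.

The upper bound rests on the Sudakov–Fernique inequality. The converse uses Talagrand's majorizing measure theorem to encode the points of a set, together with a convex set that records such codes as the weight oscillates. The recording device uses the well-known memory of parallel stop operators in hysteresis theory (see [16]).

## 2 Some basic results

The first lemma collects Steps 1–5 of the proof of [1, Theorem 3.1]. Those steps use $\Omega\ne\emptyset$, but not the solvability of Problem 1.1.

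**Lemma 2.1** ([1]) *For admissible parameters, $\{x_n\}$ is bounded, $\omega_w(x_n)\subset\Omega$, and the sequences $x_{n+1}-x_n$, $y_{n,N}-x_n$ and $Tx_n-x_n$ tend strongly to $0$. Moreover, $\|y_{n,N}-z\|\le\|x_n-z\|$ for all $z\in\Omega$.*

**Lemma 2.2** (see [4, Lemma 2.1]) *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$, where $\gamma_n\in[0,1]$ and $\sum\gamma_n=\infty$. Then $\limsup s_n\le\max\{0,\limsup\delta_n\}$.*

Let $\mathcal N(K,r)$ be the least number of closed balls of radius $r$ that cover $K$.

**Lemma 2.3** *Gaussian width has the following properties.*

(a) *It is unchanged by taking closed convex hulls, and $\mathcal W(sK+tK')=s\mathcal W(K)+t\mathcal W(K')$ for $s,t>0$.*

(b) *If $\Phi$ is an $L$-Lipschitzian mapping from $K$ into a Hilbert space, then $\mathcal W(\Phi K)\le L\mathcal W(K)$.*

(c) *$r\sqrt{\log\mathcal N(K,r)}\le c_1\mathcal W(K)$ for an absolute constant $c_1$. In particular, a set of finite width is totally bounded.*

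(d) *If $K$ and $K'$ lie in one ball of radius $R$, then $\mathcal W(K\cup K')\le\max\{\mathcal W(K),\mathcal W(K')\}+R$.*

*Proof* Part (a) follows from the definition. Parts (b) and (c) are the Sudakov–Fernique inequality and Sudakov's minoration [13, Chapter 3].

For (d), we may take the sets finite. Let $M$ and $M'$ be the maxima of $\langle G,\cdot\rangle$ over them. Then $M-M'$ is a $2R$-Lipschitzian function of $G$, so the Gaussian Poincaré inequality gives $\mathbb E|M-M'|\le|\mathbb EM-\mathbb EM'|+2R$. Now use $2\max\{M,M'\}=M+M'+|M-M'|$. ∎

**Lemma 2.4** (Talagrand [14]) *There is an absolute constant $c_2$ such that every set $K$ of finite width has an increasing sequence of partitions $\mathcal A_n$ with $|\mathcal A_0|=1$, $|\mathcal A_n|\le2^{2^n}$ and*
$$\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(x)\le c_2\mathcal W(K)\quad\text{for all }x\in K.$$
*Here $A_n(x)$ is the member of $\mathcal A_n$ containing $x$.*

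**Lemma 2.5** (see [15, Chapter III]) *Let $D$ be closed and convex, let $u$ be bounded and measurable on a compact time interval, and let $\theta\ge0$. From each initial point in $D$, the inclusion $\dot x\in u-\theta x-N_D(x)$ has a unique Lipschitzian solution, and $\|\dot x\|\le\|u-\theta x\|$ a.e. For $\theta=0$, solutions with inputs $u,u'$ satisfy*
$$\|x(t)-x'(t)\|\le\|x(0)-x'(0)\|+\int_0^t\|u-u'\|.$$

The next lemma turns reachable points of a control system into cluster points. Its proof uses the standard estimate for Moreau's catching-up scheme [17].

**Lemma 2.6** *Let $\lambda_n=1/(n+1)$. There is a sequence $\{v_n\}\subset[-1,1]$, with $v_{n+1}-v_n\to0$, $\liminf v_n=-1$ and $\limsup v_n=1$, that has the following property.*

*Let $\Omega\ni0$ be closed and convex, let $\Psi:H\to H$ be $\frac12$-Lipschitzian, and let $A_0,A_1\in H$ satisfy $A_0+\Psi(0)\in N_\Omega(0)$. Suppose that a Lipschitzian solution of*
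$$\dot x\in A_0+v(t)A_1+\Psi(x)-x-N_\Omega(x),\qquad x(0)=0,\tag{2.1}$$
*with a measurable control $|v|\le1$, passes through $\bar x$. Then $\bar x\in\omega_s(x_n)$ for every sequence satisfying*
$$x_{n+1}=\lambda_n(A_0+v_nA_1+\Psi(x_n))+(1-\lambda_n)P_\Omega x_n.$$

*Proof* Put $t_n=\sum_{k<n}\lambda_k$. Consider the continuous piecewise linear functions $[0,L]\to[-1,1]$, $L\in\mathbb N$, that have rational nodes and nodal values and vanish at both ends. List them as $\phi_1,\phi_2,\dots$, each one infinitely often.

Place translates of these functions on successive intervals separated by gaps of length at least 1. Place $\phi_k$ so late that $\lambda_n\operatorname{Lip}(\phi_k)\le1/k$ whenever $[t_n,t_{n+1}]$ meets its interval. Let $\phi$ be the resulting function, extended by zero, and put $v_n=\phi(t_n)$. The oscillation of $\phi$ on $[t_n,t_{n+1}]$ tends to zero, so $\{v_n\}$ has the stated limits.

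The sequence $\{x_n\}$ is bounded, because $\|x_{n+1}\|\le(1-\lambda_n/2)\|x_n\|+O(\lambda_n)$. Let $\hat x$ be the piecewise linear path in $\Omega$ with $\hat x(t_n)=P_\Omega x_n$. Since $x_{n+1}-P_\Omega x_n=O(\lambda_n)$, the normals
$$\nu_n=(x_{n+1}-P_\Omega x_{n+1})/\lambda_n\in N_\Omega(\hat x(t_{n+1}))$$
are bounded, and on $(t_n,t_{n+1})$ we have
$$\dot{\hat x}=A_0+\phi A_1+\Psi(\hat x)-\hat x-\nu_n+o(1).$$

Prefix the given solution by a rest at $0$ with control $v=0$, so that it reaches $\bar x$ at a large integer time $L$. Choose a listed function on $[0,L]$ within $1/L$ of $v$ in $L^1$, and translate $x$ and $v$ to one of its intervals. There $\langle\nu_n,\hat x-x\rangle\ge-o(1)$, while every $\nu\in N_\Omega(x)$ satisfies $\langle\nu,\hat x-x\rangle\le0$. Hence
$$\frac d{dt}\|\hat x-x\|^2\le-\|\hat x-x\|^2+M|\phi-v|+o(1),$$
with $M$ independent of $L$. At the right ends of these intervals, $\limsup\|\hat x-\bar x\|^2=O(e^{-L}+1/L)$. Letting $L\to\infty$ completes the proof. ∎

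We now construct the recording device. A scalar input drives a binary counter, and each value of the counter gives access to one coordinate. Each recorded bit costs time $O(\varepsilon_j)$ and has amplitude of order $\varepsilon_j$, with constants independent of $j$.

**Lemma 2.7** *Put $\varepsilon=10^{-6}$ and $\varepsilon_j=2^{-j}\varepsilon$. For each $j\ge4$, there are a Euclidean space $H_j$, a closed convex set $\Omega_j\ni0$, a vector $\mathbf 1_j$ with $\|\mathbf 1_j\|\le\sqrt3$, and orthonormal linear functionals $\xi_l$ $(0\le l<2^{j-3})$ with the following property.*

*If $4\le k\le j$ and $E\subset\{0,\dots,2^{k-3}-1\}$, then there are $t^*\le41\cdot2^k\varepsilon_j$ and a piecewise constant $u:[0,t^*]\to[-1,1]$ such that the solution of*
$$\dot X\in u\mathbf 1_j-X-N_{\Omega_j}(X),\qquad X(0)=0,\tag{2.2}$$
*satisfies:*

(i) *$|\int_0^tu|\le\varepsilon(7/8)^j$ and $0\le\langle\mathbf 1_j,X(t)\rangle\le3\varepsilon(7/8)^j$ for all $t\le t^*$;*

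(ii) *$\langle\mathbf 1_j,X(t^*)\rangle=0$;*

(iii) *$\xi_l(X(t^*))=0$ for $l\notin E$, and $\xi_l(X(t^*))\ge\frac14\varepsilon\varepsilon_je^{-t^*}$ for $l\in E$.*

*Proof* We proceed in four steps.

**Step 1.** *The convex set.*

Put $W_0=0$ and, for $i\ge1$, $W_i=(7/4)^i$ and $m_i=(3/4)^i$. Let $H_j$ consist of the pairs $(w,\xi)\in\mathbb R^j\times\mathbb R^{2^{j-3}}$, with squared norm $\sum m_iw_i^2+\sum\xi_l^2$. Let $\mathbf 1_j=((1,\dots,1),0)$. With $w_0=0$, define the *digits*
$$d_i(w)=\frac{w_i-w_{i-1}}{W_i-W_{i-1}},\qquad 1\le i\le j.$$
To an index $l$ attach the binary word $(l_1,\dots,l_j)$ determined by $(l_1,l_2,l_3)=(0,1,0)$ and $l=\sum_{i\ge4}l_i2^{i-4}$. Put
$$\varphi_l(w)=\frac12-\sum_{i:\,l_i=0}d_i(w)-\sum_{i:\,l_i=1}(1-d_i(w)).$$
This function is affine, with $|\partial_i\varphi_l|\le4/W_i$. When all digits lie in $[0,1]$, it equals $\frac12-\sum_i|d_i-l_i|$. Define
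$$D=\{(w,\xi):\ 0\le w_i\le W_i\text{ for all }i,\quad\varepsilon\varphi_l(w)\le\xi_l\text{ for all }l\},\qquad\Omega_j=\varepsilon_jD.$$

Write $X(t)=\varepsilon_j(w,\xi)(t/\varepsilon_j)$. In the new time variable, (2.2) reads
$$\dot w_i\in u+\psi_i-N_{[0,W_i]}(w_i),\qquad\dot\xi_l=\nu_l-\varepsilon_j\xi_l,\tag{2.3}$$
where
$$\psi_i=-\varepsilon_jw_i-\frac{\varepsilon}{m_i}\sum_l\nu_l\,\partial_i\varphi_l.$$
The multiplier $\nu_l\ge0$ vanishes unless $\varepsilon\varphi_l(w)=\xi_l$. In particular, $\xi_l\ge0$.

**Step 2.** *The input and the unperturbed counter.*

Let $\bar w$ solve the first inclusion in (2.3) with $\psi_i=0$ and $\bar w(0)=0$. Its digits stay in $[0,1]$ and move one at a time. Under $u=1$, the first digit that is less than 1 increases. Under $u=-1$, the first positive digit decreases.

Let the *strokes* $\mathsf U_i$ and $\mathsf D_i$ be the inputs $1$ and $-1$, respectively, applied for time $W_i$. Thus $\mathsf U_i$ changes $(d_1,\dots,d_i)$ from all zeros to all ones and leaves the other digits unchanged, and $\mathsf D_i$ does the reverse.

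A *slot* is either the input $\mathsf U_2\mathsf D_2$ (an *active* slot) or the input $0$ for time $2W_2$. A program $\Pi_3$ is one slot, and for $i\ge4$ we put
$$\Pi_i=\Pi_{i-1}\,\mathsf U_i\,\mathsf D_{i-1}\,\Pi_{i-1}\,\mathsf U_{i-1}\,\mathsf D_i.$$
Each slot may independently be active or not. The duration $L_i$ of $\Pi_i$ satisfies $L_i=2L_{i-1}+2W_i+2W_{i-1}$, whence $L_i\le20\cdot2^i$. By induction, the primitive of the input along $\Pi_i$ stays in $[0,W_i]$ and ends at $0$.

We apply $\Pi_k$. Its slots are numbered $l=0,\dots,2^{k-3}-1$. During slot $l$ we have $d_i=l_i$ for all $i\ge4$, and at the end of the program $\bar w=0$. We make slot $l$ active exactly when $l\in E$. Then:

- $\varphi_l(\bar w)\le\frac12$ always;
- if $l\in E$, equality holds at some instant of slot $l$;
- $\varphi_l(\bar w)\le-\frac12$ except during slot $l$ with $l\in E$.

For equality, note that an active slot passes through $(d_1,d_2,d_3)=(0,1,0)$. For the last assertion, note that in any other slot some digit differs from $l_i$ by 1. Outside the slots, either $d_1\ge d_2$ or $d_3\ge d_2$, so $d_1+(1-d_2)+d_3\ge1$.

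Put $\vartheta_i=320\cdot2^i$. We claim that every subinterval of $[0,L_k]$ of length $\vartheta_i$ contains an interval of length $W_i$ on which $u\equiv1$ or $u\equiv-1$.

Let $i'=\max\{i,4\}$, so that $\vartheta_i\ge2L_{i'}$. The claim is void if $i'\ge k$. Otherwise, $\Pi_k$ consists of programs $\Pi_{i'}$ and of strokes of length at least $W_{i'}$. Cut these strokes into parts of length between $W_{i'}$ and $2W_{i'}$. Each resulting piece, whether a program or a part of a stroke, has length at most $L_{i'}$ and contains an interval of the required kind. Every subinterval of length $2L_{i'}$ contains a whole piece, which proves the claim.

**Step 3.** *The error $\mathcal E=\sum_i4|w_i-\bar w_i|/W_i$ stays below $\frac14$ on $[0,L_k]$.*

Suppose that $\mathcal E\le\frac14$ on $[0,t]$. There $|\varphi_l(w)-\varphi_l(\bar w)|\le\frac14$. Since $\xi_l\ge0$, the multiplier $\nu_l$ can be nonzero only during slot $l$, and only if $l\in E$. Also $\xi_l\le\frac34\varepsilon$, because $\xi_l$ increases only when its constraint is active. Consequently,
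$$\int_0^t\nu_l\le\tfrac34\varepsilon(1+2W_2\varepsilon_j)\le\varepsilon.$$

Any two unperturbed solutions in $[0,W_i]$ coincide after an input $\pm1$ of duration $W_i$. If $t>\vartheta_i$, the claim in Step 2 therefore shows that the unperturbed solution started from $w_i(t-\vartheta_i)$ equals $\bar w_i$ at time $t$. An interval of length $\vartheta_i$ meets at most $\vartheta_i$ slots. So, whether or not $t>\vartheta_i$, Lemma 2.5 gives
$$|w_i(t)-\bar w_i(t)|\le\int_{\max\{0,t-\vartheta_i\}}^t|\psi_i|\le\vartheta_i\Big(\varepsilon_jW_i+\frac{4\varepsilon^2}{m_iW_i}\Big).$$
Since $m_iW_i^2=(147/64)^i$, we obtain
$$\mathcal E(t)\le1280\sum_{i=1}^j2^i\big(\varepsilon_j+4\varepsilon^2(64/147)^i\big)\le1280(2\varepsilon+27\varepsilon^2)<\tfrac18.$$
As $\mathcal E$ is continuous and $\mathcal E(0)=0$, it never reaches $\frac14$.

**Step 4.** *Resetting the counter.*

By Lemma 2.5,
$$w_i(L_k)\le\int_0^{L_k}|\psi_i|\le L_k+2^k\le21\cdot2^k.$$
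Apply $u=-1$ for the further time $\max_iw_i(L_k)\le\min\{W_j,21\cdot2^k\}$. With all $\nu_l=0$, each $w_i$ decreases to $0$ within this time. Meanwhile $\varphi_l(w)\le\varphi_l(0)+\frac14<0$, so this is indeed the solution of (2.3).

The total duration is at most $41\cdot2^k$, and (ii) holds. Part (i) follows from $|\int u|\le W_j$, $\sum m_i\le3$ and $\varepsilon_jW_j=\varepsilon(7/8)^j$. If $l\notin E$, then $\xi_l\equiv0$. If $l\in E$, then $\xi_l\ge\varepsilon/4$ at some instant, and $\dot\xi_l\ge-\varepsilon_j\xi_l$. Returning to the original scale gives (iii). ∎

## 3 Main results

Put $a=\liminf\alpha_n$, $b=\limsup\alpha_n$ and $\bar\alpha=(a+b)/2$, and define
$$\Phi_\alpha=I-\mu F+\gamma(\alpha f+(1-\alpha)S).$$
Let $\sigma\in(0,1]$ be any number such that $\Phi_\alpha$ is $(1-\sigma)$-Lipschitzian for all $\alpha\in[a,b]$. Since $I-\mu F$ is $(1-\tau)$-Lipschitzian and $\gamma\le\tau$, one can always take $\sigma=\gamma a(1-\rho)$. Let $z_0$ be the fixed point of the contraction $P_\Omega\Phi_{\bar\alpha}$ on $\Omega$, and set
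$$\Lambda=\gamma(b-a)\|f(z_0)-Sz_0\|.$$

**Theorem 3.1** *Let $\{x_n\}$ be generated by Algorithm 1.1 with admissible parameters. Whether or not Problem 1.1 has a solution, the following hold.*

(a) *$\{x_n\}$ is relatively compact in norm, and $\omega_w(x_n)=\omega_s(x_n)$ is a nonempty compact connected subset of $\Omega$.*

(b) *This set lies in the closed ball with center $z_0$ and radius $\Lambda/(2\sigma)$, and*
$$\mathcal W(\omega_s(x_n))\le\frac{\Lambda}{2\sigma^2}.$$

*Proof* Put $R=\Lambda/(2\sigma)$ and $B=\{z\in\Omega:\|z-z_0\|\le R\}$. Let $M>0$ be a bound for $\|\Phi_\alpha z-z\|$ on $[a,b]\times B$. Fix $\delta\in(0,1)$ and define
$$J_\alpha z=P_\Omega((1-\delta)z+\delta\Phi_\alpha z).$$

**Step 1.** *There is a compact convex set $K_\delta\subset B$ with $\mathcal W(K_\delta)\le R/\sigma$ that is invariant under $J_\alpha$ for every $\alpha\in[a,b]$.*

For $z\in B$ and $\alpha\in[a,b]$,
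$$\|\Phi_\alpha z-\Phi_{\bar\alpha}z_0\|\le(1-\sigma)R+\Lambda/2=R.\tag{3.1}$$
Since $J_{\bar\alpha}z_0=z_0$, it follows that $J_\alpha B\subset B$. Hence the sets
$$K^0=\{z_0\},\qquad K^{m+1}=\operatorname{conv}\bigcup_{\alpha\in[a,b]}J_\alpha K^m$$
increase and lie in $B$. As $\Phi_\alpha$ is affine in $\alpha$,
$$\bigcup_{\alpha\in[a,b]}J_\alpha K^m\subset P_\Omega\big((1-\delta)K^m+\delta\operatorname{conv}(\Phi_aK^m\cup\Phi_bK^m)\big).$$
Lemma 2.3(a), (b), (d) and (3.1) now give
$$\mathcal W(K^{m+1})\le(1-\delta)\mathcal W(K^m)+\delta\big((1-\sigma)\mathcal W(K^m)+R\big).$$
By induction, $\mathcal W(K^m)\le R/\sigma$ for all $m$. The closure $K_\delta$ of $\bigcup_mK^m$ is convex and invariant and obeys the same bound. It is compact by Lemma 2.3(c).

**Step 2.** *$\limsup_n\operatorname{dist}(x_n,K_\delta)^2\le\delta M^2/\sigma$.*

Let $\alpha_n'$ be the point of $[a,b]$ nearest to $\alpha_n$. Put $\Phi_n=\Phi_{\alpha_n'}$, $z_n=P_{K_\delta}x_n$ and $\tilde x_n=Ty_{n,N}$. By Lemma 2.1, $\tilde x_n-x_n\to0$ and $\|\tilde x_n-z_n\|\le\|x_n-z_n\|$. Also $\alpha_n-\alpha_n'\to0$, so (1.2) takes the form
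$$x_{n+1}=P_C\big[(1-\lambda_n)\tilde x_n+\lambda_n(\Phi_nx_n+o(1))\big].$$
With $s_n=\|x_n-z_n\|^2$, we obtain
$$\begin{aligned}s_{n+1}&\le\|x_{n+1}-z_n\|^2\\&\le(1-2\lambda_n)s_n+2\lambda_n\langle\Phi_nx_n-z_n,x_n-z_n\rangle+o(\lambda_n)\\&\le(1-2\sigma\lambda_n)s_n+2\lambda_n\langle\Phi_nz_n-z_n,x_n-z_n\rangle+o(\lambda_n).\end{aligned}\tag{3.2}$$

Put $z_n'=J_{\alpha_n'}z_n\in K_\delta$. By the definition of $J_\alpha$,
$$\Phi_nz_n-z_n=\frac{z_n'-z_n}{\delta}+\nu_n,\qquad\nu_n\in N_\Omega(z_n'),$$
where $\|z_n'-z_n\|\le\delta M$ and $\|\nu_n\|\le M$. Since $z_n=P_{K_\delta}x_n$, we have $\langle z_n'-z_n,x_n-z_n\rangle\le0$. Therefore,
$$\langle\Phi_nz_n-z_n,x_n-z_n\rangle\le\langle\nu_n,x_n-z_n'\rangle+\delta M^2.$$

The pair $(z_n',\nu_n)$ is a continuous function of $(z_n,\alpha_n')$, which ranges over the compact set $K_\delta\times[a,b]$. So every subsequence has a further subsequence along which $z_n'\to z'$, $\nu_n\to\nu\in N_\Omega(z')$ and $x_n\rightharpoonup x\in\Omega$. Along it, $\langle\nu_n,x_n-z_n'\rangle\to\langle\nu,x-z'\rangle\le0$. Thus $\limsup\langle\nu_n,x_n-z_n'\rangle\le0$, and Lemma 2.2 applied to (3.2) proves the assertion.

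**Step 3.** *Conclusion.*

Since $\delta$ is arbitrary, Steps 1 and 2 show that $\{x_n\}$ is totally bounded. Hence $\omega_w(x_n)=\omega_s(x_n)$ is nonempty and compact. If this set split into two nonempty compact parts at positive distance, then $x_{n+1}-x_n\to0$ would produce a cluster point outside both. This proves (a).

Every cluster point is within $M\sqrt{\delta/\sigma}$ of $K_\delta\subset B$. In particular, any $m$ cluster points form a set of width at most $R/\sigma+mM\sqrt{\delta/\sigma}$. Letting $\delta\to0$ proves (b). ∎

For the converse, a special case of Algorithm 1.1 suffices. Take $C=H$, $F=I$, $\mu=\gamma=1$, $\Theta=h=0$, $S_i=I$ and $T=P_\Omega$, with constant $r_n$ and $\beta_{n,i}$. Let $f=\Psi+p$ and $S=\Psi+q$, where $p,q\in H$ and $\Psi$ is $\frac12$-Lipschitzian. With $\lambda_n=1/(n+1)$, the algorithm becomes
$$x_{n+1}=\lambda_n\big(\alpha_np+(1-\alpha_n)q+\Psi(x_n)\big)+(1-\lambda_n)P_\Omega x_n.\tag{3.3}$$
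Here we may take $\sigma=\frac12$, and $\Lambda=(b-a)\|p-q\|$. For $\Psi=0$, this is Halpern's iteration with an anchor on the segment $[p,q]$.

**Theorem 3.2** *Let $H=\ell^2$ and $0<a<b<1$. There are admissible weights $\{\alpha_n\}$, with $\liminf\alpha_n=a$ and $\limsup\alpha_n=b$, and an absolute constant $c$ such that the following hold for every starting point in* (3.3).

(a) *For every subset $K$ of a Hilbert space with $0<\mathcal W(K)<\infty$, there are data $\Omega,p,q,\Psi$ with $\Lambda\le c\mathcal W(K)$ for which $\omega_s(x_n)$ contains an isometric copy of $K$.*

(b) *There is a single choice of $\Omega,p,q$, with $\Psi=0$, for which every such $K$ is contained in the image of $\omega_s(x_n)$ under a $c\mathcal W(K)$-Lipschitzian mapping.*

By Theorem 3.1, any data (3.3) whose cluster set contains a copy of $K$ satisfy $\Lambda\ge\mathcal W(K)/2$. The bound in (a) is therefore optimal, up to an absolute factor, for every $K$.

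*Proof* Put $\alpha_n=\bar\alpha+\frac{b-a}2v_n$, with $\{v_n\}$ from Lemma 2.6. These weights are admissible because $\alpha_{n+1}-\alpha_n\to0$. We use the notation of Lemma 2.7.

**Step 1.** *Encoding the set $K$.*

Let $Z$ be the $\ell^2$-space indexed by the pairs $(j,l)$ with $j\ge4$ and $0\le l<2^{j-3}$. A *code* is a vector $\mathbf c\in Z$ whose entries equal $\varepsilon_j$ for $l\in E_j$ and $0$ otherwise, where the nonempty sets $E_j$ satisfy
$$E_j\subset\{0,\dots,2^{k_j-3}-1\},\qquad k_j\ge4,\qquad\sum_{j:\,E_j\ne\emptyset}2^{k_j-j}\le1\tag{3.4}$$
for some integers $k_j$. We call a code *finite* if only finitely many $E_j$ are nonempty. Every code is a limit of finite codes.

Suppose for now that $\mathcal W(K)=c_3:=2^{-9}\varepsilon/c_2$. Since $K$ is separable, we may assume that $0\in K\subset\ell^2$. Take the partitions of Lemma 2.4 and write $\Delta_n(x)=\operatorname{diam}A_n(x)$. In particular, $\operatorname{diam}K\le1$.

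The blocks $I_n=\{2^{n+4},\dots,2^{n+5}-1\}$ are disjoint. By Hoeffding's inequality, a maximal family of subsets of $I_n$ with pairwise symmetric differences of size at least $|I_n|/4$ has at least $e^{|I_n|/8}\ge2^{2^{n+1}}$ members (the Gilbert–Varshamov argument). Assign distinct members $E(A)\subset I_n$ of this family to the sets $A\in\mathcal A_{n+1}$.

For $x\in K$ and each $n$ with $\Delta_n(x)>0$, define the integer $j=j(n,x)$ by
$$\varepsilon_j/2<2^{-n/2}\Delta_n(x)\le\varepsilon_j.$$
Summing over these $n$ gives
$$\sum_n2^{n+8-j(n,x)}\le\frac{2^9}{\varepsilon}\sum_n2^{n/2}\Delta_n(x)\le1.$$
In particular, $j(n,x)\ge n+8$. Let $E_j$ be the union of the sets $E(A_{n+1}(x))$ over all $n$ with $j(n,x)=j$. Taking $k_j=n+8$ for the largest such $n$, we see that (3.4) holds. This defines a code $\mathbf c(x)$.

Let $x\ne x'$, and let $\mathcal A_{n+1}$ be the first partition that separates them. Then $j(n,x)=j(n,x')=:j$, and the two codes differ in at least $2^{n+2}$ entries $(j,l)$ with $l\in I_n$. Hence
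$$\|\mathbf c(x)-\mathbf c(x')\|\ge2^{n/2}\varepsilon_j\ge\Delta_n(x)\ge\|x-x'\|.$$
Apply the Kirszbraun–Valentine extension theorem [18], and then project onto the unit ball. We obtain a nonexpansive mapping $\Gamma:Z\to\ell^2$ with $\|\Gamma\|\le1$ and $\Gamma(\mathbf c(x))=x$ for all $x\in K$.

**Step 2.** *The data.*

Identify $H$ with $\mathbb R^3\oplus\big(\bigoplus_{j\ge4}H_j\big)\oplus\ell^2$, and write its points as $(s,z,y,X,Y)$ with $X=(X_j)$. Put
$$s_j=(15/16)^j,\qquad g_j(s)=2s_js-s_j^2=s^2-(s-s_j)^2,\qquad g=\sup_jg_j.$$
Note that $s_j^2\ge(7/8)^j$. Let $\Omega$ be the closed convex set defined by
$$\begin{gathered}X_j\in\Omega_j,\qquad z\ge g_j(s)+|y-\langle\mathbf 1_j,X_j\rangle|\qquad(j\ge4),\\ y\ge0,\qquad\|X\|\le3-s.\end{gathered}\tag{3.5}$$
The inequality involving $g_j$ couples $X_j$ to the control when $s$ is close to $s_j$.

Define $Q(X)\in Z$ by
$$Q(X)_{j,l}=\min\{\varepsilon_j,\ 100|\xi_l(X_j)|/\varepsilon\}.$$
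The mapping $Q$ is $10^8$-Lipschitzian. Let $\chi(s)=\max\{0,\frac12-|s-\frac32|\}$. For part (a), take
$$\Psi(s,z,y,X,Y)=\big(0,0,0,0,10^{-9}\chi(s)\Gamma(Q(X))\big),$$
which is $\frac12$-Lipschitzian. For part (b), take $\Psi=0$.

Put $A_0=(0,-25,0,0,0)$ and $A_1=(100,0,-100,0,0)$. Choose $p,q$ so that, for all real $\alpha$,
$$\alpha p+(1-\alpha)q=A_0+\frac{2\alpha-a-b}{b-a}A_1.$$
Then $\Lambda=200\sqrt2$. We have $0\in\Omega$ and $\Psi(0)=0$. Since $g_j(s)\to0$ as $j\to\infty$, we have $z\ge0$ on $\Omega$, so $A_0\in N_\Omega(0)$. Thus Lemma 2.6 applies. After rescaling the control, (2.1) becomes
$$\dot x\in(v,-25,-v,0,0)+\Psi(x)-x-N_\Omega(x),\qquad|v|\le100.\tag{3.6}$$
The first four components of (3.6) involve neither $Y$ nor $\Psi$. The next two steps describe two kinds of motion for these components.

**Step 3.** *Transit.*

Suppose that $0\le s\le3$, $z=g(s)$, $y=0$, and $\langle\mathbf 1_j,X_j\rangle=0$ for all $j$. Keep these relations and prescribe
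$$\dot s=1,\qquad\dot X=-X-\zeta X/\|X\|,\qquad0\le\zeta\le1,$$
where $\zeta=0$ unless $0<\|X\|=3-s$, and the last term is omitted when $\zeta=0$. Each $X_j$ moves towards $0$ along a ray, so it stays in $\Omega_j$. Define
$$\pi=25+g(s)+g'(s),\qquad v=1+s+\pi g'(s)+\zeta.$$
Since $0\le g\le9$ and $0\le g'\le2$, we have $0\le v\le77$. For almost every $s>0$, some $j$ satisfies $g(s)=g_j(s)$ and $g'(s)=2s_j$. Therefore,
$$\pi(g'(s),-1,0,0,0)+(0,0,-v,0,0)+\zeta(1,0,0,X/\|X\|,0)\in N_\Omega(x).$$
Substituting this normal vector verifies (3.6), as long as $\|X\|\le3-s$.

**Step 4.** *Recording in $H_j$.*

Start from a transit state with $s=s_j$ and $X_j=0$. Let $u$ and $X_j$ be given on $[0,t^*]$ by Lemma 2.7, and let $\dot X_i=-X_i$ for $i\ne j$. Since $t^*\le41\varepsilon$, Lemma 2.5 gives $\|X_j(t)\|\le\sqrt3\,t$ and $\|\dot X_j\|\le2$. Put
$$y=\langle\mathbf 1_j,X_j\rangle,\qquad v=-(u+\dot y+y),\qquad z=g_j(s),$$
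where $s$ solves the linear equation
$$(1+4s_j^2)\dot s=v-s-2s_j(25+g_j(s)).\tag{3.7}$$
Then $|v|\le6$, and Lemma 2.7(i) gives $|\int_0^tv|\le7\varepsilon s_j^2$.

While $|s-s_j|\le s_j/64$, we have $0<s<1$ and $0\le g_j(s)\le1$. The terms on the right of (3.7) other than $v$ then have total size at most $54s_j$. Consequently,
$$|s-s_j|\le(7+54\cdot41)\varepsilon s_j<s_j/64,$$
so this bound persists throughout $[0,t^*]$. For $i\ne j$ we have $|s_i-s_j|\ge s_j/16$, whence
$$g_j(s)-g_i(s)=(s-s_i)^2-(s-s_j)^2\ge s_j^2/512\ge y.$$
Thus all constraints (3.5) hold, provided $\|X\|\le1$. Next, (3.7) yields
$$\pi:=25+g_j(s)+2s_j\dot s=\frac{25+g_j(s)+2s_j(v-s)}{1+4s_j^2}\ge\frac{11}5>|u|.$$
It follows that $(2s_j\pi,-\pi,u,-u\mathbf 1_j,0)\in N_\Omega(x)$, where $\mathbf 1_j$ occupies the component $H_j$. Add to this the normal to $\Omega_j$ that occurs in (2.2). Substitution again verifies (3.6).

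At time $t^*$ we have $y=0$, by Lemma 2.7(ii), and $z=g_j(s)=g(s)$. So transit can resume.

**Step 5.** *Reading and erasing a code.*

Fix a finite code $\mathbf c$, and start in transit from the origin. For each $j$ with $E_j\ne\emptyset$, in decreasing order of $j$, stop on first reaching $s_j$ and record $E_j$ by Step 4, with $k=k_j$.

By (3.4), the total recording time is at most $41\varepsilon$. Hence $\|X\|\le41\sqrt3\,\varepsilon<1$, and we use $\zeta=0$ until $s=2$. This value is reached by time
$$2+\sum_js_j/64+41\varepsilon<3.$$
All recording takes place in $s<1$. So, while $1\le s\le2$, Lemma 2.7(iii) gives
$$\xi_l(X_j)=0\quad(l\notin E_j),\qquad\xi_l(X_j)\ge\tfrac14e^{-3}\varepsilon\varepsilon_j\ge\varepsilon\varepsilon_j/100\quad(l\in E_j).$$
In other words,
$$Q(X)=\mathbf c\quad\text{for }1\le s\le2.\tag{3.8}$$

Let $X^0$ be the value of $X$ at $s=2$. Continue the transit to $s=3$ with
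$$\|X\|=\min\{e^{2-s}\|X^0\|,\ 3-s\}.$$
This corresponds to $\zeta=1-\|X\|$ where the second term is the smaller one, and to $\zeta=0$ elsewhere. At $s=3$ we have $X=0$.

With the mapping $\Psi$ of part (a), the last component satisfies $\dot Y=10^{-9}\chi(s)\Gamma(Q(X))-Y$. By (3.8), the trajectory ends at
$$\big(3,g(3),0,0,c_4\Gamma(\mathbf c)\big),\qquad c_4=10^{-9}\int_1^2e^{s-3}\chi(s)\,ds>0.\tag{3.9}$$

**Step 6.** *Conclusion.*

By Lemma 2.6, the point (3.9) belongs to $\omega_s(x_n)$ for every finite code. Since $\omega_s(x_n)$ is closed, the same holds for every code. Hence $\omega_s(x_n)$ contains $\{(3,g(3),0,0)\}\times c_4K$, an isometric copy of $c_4K$.

For a general $K$, apply this to $(c_3/\mathcal W(K))K$. Then dilate the data by $t=\mathcal W(K)/(c_3c_4)$, replacing $\Omega,p,q,\Psi$ by $t\Omega,tp,tq,t\Psi(\cdot/t)$. This multiplies the iterates and $\Lambda$ by $t$, and proves (a).

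For (b), the data do not depend on $K$. By (3.8) and Lemma 2.6, the image of $\omega_s(x_n)$ under $x\mapsto Q(X)$ contains every finite code. This image is compact by Theorem 3.1, so it contains every code. Composing with the mapping $\Gamma$ for $(c_3/\mathcal W(K))K$, and rescaling, proves (b). ∎

## 4 Applications

Gaussian width is invariant under isometries, by Lemma 2.3(b). Theorems 3.1 and 3.2 therefore answer Problem 1.2.

**Corollary 4.1** *A nonempty subset of a Hilbert space is isometric to a subset of a cluster set of Algorithm 1.1, for some data and admissible parameters, if and only if its Gaussian width is finite.*

**Example 4.1** An ellipsoid with semi-axes $t_k$ has finite width exactly when $\sum t_k^2<\infty$. A box $\prod_k[0,t_k]\subset\ell^2$ has finite width exactly when $\sum t_k<\infty$. Thus no cluster set contains an isometric copy of the Hilbert cube $\prod_k[0,1/k]$, although this cube is compact and convex. On the other hand, some cluster set contains a copy of $\prod_k[0,1/k^2]$. That cluster set contains a homeomorphic copy of every compact metric space.

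**Corollary 4.2** *Under the assumptions of Theorem 3.1,*
$$\log\mathcal N(\omega_s(x_n),r)\le\frac{c_1^2\Lambda^2}{4\sigma^4r^2}\quad\text{for all }r>0.$$
*For the Halpern iteration in Theorem 3.2(b), there is $c'>0$ such that $\log\mathcal N(\omega_s(x_n),r)\ge c'r^{-2}$ for all sufficiently small $r$.*

*Proof* The upper bound follows from Theorem 3.1 and Lemma 2.3(c). For the lower bound, let $\{\mathbf e_k\}$ be orthonormal and put
$$K=\{\mathbf e_k/\sqrt{\log(k+1)}:k\ge1\}.$$
The Gaussian tail estimate and a union bound show that $\mathcal W(K)<\infty$. The points with $\log(k+1)<1/(2r^2)$ are more than $2r$ apart, so $\log\mathcal N(K,r)\ge1/(4r^2)$ for small $r$. By Theorem 3.2(b), $K$ lies in a Lipschitzian image of $\omega_s(x_n)$, and the assertion follows. ∎

**Remark 4.1** In (3.3), we have $\|x-Tx\|=\operatorname{dist}(x,\Omega)$. Also, $S$ is a contraction, so the second inequality in (1.1) has exactly one solution. Our examples therefore satisfy every hypothesis of [1, Theorem 3.2] except its proviso on weak cluster points. Without that proviso, the cluster set can contain any set of finite width, even when the weights are confined to an arbitrarily short interval.

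## 5 Concluding remarks

We studied Algorithm 1.1 without assuming that its system of variational inequalities is consistent. With admissible parameters, the iterates remain relatively compact in norm and their cluster set has finite Gaussian width. Up to isometry, finite width is also the only restriction on the subsets of such cluster sets.

The characterization concerns subsets. We have not determined which continua occur as the entire cluster set, since our examples also contain the states used to record the codes. The isometric copies in Theorem 3.2(a) use a nonconstant mapping $\Psi$. For constant $f$ and $S$, we obtained Lipschitzian images and the sharp entropy order, and we do not know whether isometric copies can always be obtained in that case.
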